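# The Boundary of Impossibility: An Exact Threshold for Sufficiency, Separation and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect binary classifier cannot satisfy both *sufficiency* and *separation* when base rates differ across groups. Gultchin et al. (2022) relaxed both criteria by a factor $e^\varepsilon$ and an additive term $\delta$. They showed that, up to $O(\varepsilon+\delta/\varepsilon)$, the classifier is perfect, or perfectly flipped, or the base odds agree. We find the exact threshold behind their theorem. Let $R$ be the ratio of the largest to the smallest base odds. There is an explicit $R^*\le e^{3\varepsilon}$ such that fair classifiers with constant error exist when $R\le R^*+\delta$. Once $R>R^*+O(\delta)$, every fair classifier is within $O(\delta/(R-1))$ of perfect or flipped. This rate is optimal, and we identify its leading constant. The result holds for all $\varepsilon,\delta\ge0$ and any number of groups. For two groups, the same threshold, applied to pairs of classes, also settles the multi-class problem.

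## 1 Introduction

Predictive models inform decisions about bail, credit and admission, so it matters how their mistakes are distributed across groups. The dispute over the COMPAS recidivism score showed that this can be measured in conflicting ways. Its critics compared error rates among people with the same outcome (Larson et al., 2016). Its defenders compared outcomes among people with the same score (Flores et al., 2016).

For a prediction $\hat Y$, a label $Y$ and a protected attribute $A$, these comparisons correspond to *separation*, $\hat Y\perp A\mid Y$, and *sufficiency*, $Y\perp A\mid\hat Y$. Chouldechova (2017) and Kleinberg et al. (2017) proved that the two conflict outside degenerate cases. Audits tolerate small disparities, however, which leads to a quantitative question: how large a difference in base rates can a given tolerance absorb, and how accurate must a classifier be beyond that point?

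### 1.1 Our contributions

We answer both parts in the $(\varepsilon,\delta)$ model of Gultchin et al. (2022).

- **An exact threshold.** We give a closed form for the critical ratio of base odds. For $\delta=0$ it yields a necessary and sufficient condition. For $\delta>0$ the transition occurs in a window of width $O(\delta)$.
- **The optimal error bound.** Above the window the error is $O(\delta/(R-1))$, with no additive term in $\varepsilon$. Explicit classifiers match our bounds on the false positive and false negative rates, including the leading constants.
- **Many classes.** With two groups, the threshold remains exact for any number of classes. With arbitrarily many groups and classes, the same error rate holds above $e^{4\varepsilon}$, and this value cannot be lowered.

Section 2 discusses related work and Section 3 states the results. Section 4 describes the extremal classifiers, and Section 5 evaluates the threshold on standard datasets. All proofs are in the appendix.

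## 2 Background

**The $(\varepsilon,\delta)$ relaxation.** Our starting point is Theorem 1 of Gultchin et al. (2022). It concerns two groups and two classes, with label and prediction frequencies bounded away from $0$ and $1$, small $\varepsilon$, and $\delta=o(\varepsilon)$. Each of its three alternatives holds up to $O(\varepsilon+\delta/\varepsilon)$, and no converse is proved.

**Multiplicative tolerances.** Kleinberg et al. (2017) and Pleiss et al. (2017) give approximate impossibility theorems for scores. Closest to our threshold is the work of Morgan and Pass (2019), who treat $\delta=0$ with many classes, many groups and arbitrary output sets. Their Bayes-rule argument shows that if two classes can receive the same output, then their odds agree across groups within $e^{4\varepsilon}$. We use this argument in the multi-class proof, and Theorem 3(b) at $\delta=0$ is essentially theirs. Our smaller threshold uses the fact that a classifier has only as many outputs as labels.

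**Additive tolerances.** Smola and Smola (2026, Theorem C.1) bound the base-rate gap times the error of a score by a linear function of the tolerances. Elzayn and Goldin (2026) prove an identity of this shape for globally calibrated scores. These results anticipate the order of our error bound at $\varepsilon=0$. For $\varepsilon>0$, a bound of this shape gives order $(\varepsilon+\delta)/(R-1)$, which is uninformative near the threshold and does not vanish with $\delta$.

**Feasible regions.** Bell et al. (2023) study which confusion matrices meet additive tolerances, and proceed computationally once predictive values are included. Benger and Ligett (2025) study relaxations by $f$-divergences. Benger and Ligett (2026) minimize the violation of separation under exact sufficiency. We are not aware of an earlier exact threshold for the joint relaxation studied here.

## 3 Theoretical Contribution

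### 3.1 Separation and Sufficiency

Let $A$ take finitely many values, and let $Y$ and $\hat Y$ take values in the same set of $k$ classes. Write

$$p_a(i)=\mathbb P[Y=i\mid A=a],$$

$$T_a(i,z)=\mathbb P[\hat Y=z\mid Y=i,A=a],\qquad Q_a(i,z)=\mathbb P[Y=i\mid \hat Y=z,A=a].$$

Throughout, $p_a(i)\ge c$ for a fixed $c>0$, so $k\le 1/c$. Constants in $O(\cdot)$ depend only on $c$. We make no assumption on prediction frequencies.

Fix $\varepsilon,\delta\ge0$ and put $s=e^\varepsilon$. Following Gultchin et al., a set of numbers is *$(\varepsilon,\delta)$-approximately equal* if $u\le sv+\delta$ for all its members $u,v$. We call a classifier **$(\varepsilon,\delta)$-fair** if, for every $(i,z)$, this holds for both of the following sets:

- $\{T_a(i,z)\}_a$ (separation);
- $\{Q_a(i,z)\}_a$, omitting undefined values (sufficiency).

As in their theorem, a classifier is identified with the joint law of $(\hat Y,Y,A)$.

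For $k=2$ we use the usual names $\mathsf{TPR}_a=T_a(1,1)$, $\mathsf{TNR}_a=T_a(0,0)$, $\mathsf{PPV}_a=Q_a(1,1)$ and $\mathsf{NPV}_a=Q_a(0,0)$. Their complements are $\mathsf{FNR}_a$, $\mathsf{FPR}_a$, $\mathsf{FDR}_a$ and $\mathsf{FOR}_a$.

The *base odds* are $\rho_a=p_a(1)/p_a(0)$. Name the groups so that $\rho_0$ is the smallest and $\rho_1$ the largest, and define

$$R=\frac{\rho_1}{\rho_0},\qquad K=\max\Big\{\rho_1,\frac1{\rho_0}\Big\},\qquad \boxed{R^*=s^2+s(s-1)\min\Big\{s,\frac K{s+1}\Big\}.}$$

Note that $1\le K\le 1/c-1$, that $R\le K^2$, and that $s^2\le R^*\le s^3$.

### 3.2 Theoretical Result: Locating the Threshold

**Theorem 1.** *There is a constant $C=C(c)$ with the following property. If $k=2$ and $\hat Y$ is $(\varepsilon,\delta)$-fair, then one of the following holds.*

1. *$R\le R^*+C\delta$.*
2. *$R>R^*+C\delta$, and either $\hat Y$ or $1-\hat Y$ satisfies the following in every group $a$, where $t=\delta/(R-1)$:*

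$$\mathsf{PPV}_a,\ \mathsf{NPV}_a,\ \mathsf{TPR}_a,\ \mathsf{TNR}_a\ \ge\ 1-Ct,$$

$$\mathsf{FNR}_a\le(1+Ct)\,\frac{\delta\,(s+\rho_1)}{\rho_1-s^2\rho_0},\qquad \mathsf{FPR}_a\le(1+Ct)\,\frac{\delta\rho_1(1+s\rho_0)}{\rho_1-s^2\rho_0}.\tag{1}$$

Both alternatives are sharp for every choice of base rates.

**Theorem 2.** *Let $k=2$, fix the base rates, and let $C=C(c)$ be large enough.*

*(a) If $R\le R^*+\delta$, there is an $(\varepsilon,\delta)$-fair classifier for which one of $\mathsf{FNR},\mathsf{FPR}$ is zero in every group and the other lies in $[c,1-c]$ in every group.*

*(b) If $R>R^*+C\delta$, there is an $(\varepsilon,\delta)$-fair classifier with $\mathsf{FPR}_a=0$ and $t\le\mathsf{FNR}_a\le\frac12$ for all $a$, and with*

$$\max_a\mathsf{FNR}_a=\frac{\delta(s+\rho_1)}{\rho_1-s^2\rho_0}.$$

*Symmetrically, there is one that attains the second fraction in (1).*

Setting $\delta=0$ gives an exact criterion.

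**Observation 1.** *An $(\varepsilon,0)$-fair binary classifier other than $Y$ and $1-Y$ exists if and only if $R\le R^*$.*

For small $\varepsilon$ we have $\log R^*=(2+\min\{1,K/2\})\,\varepsilon+O(\varepsilon^2)$. The critical gap in log odds is therefore about $2.5\varepsilon$ for balanced labels. It reaches $3\varepsilon$ once one label is about twice as common as the other.

**How does this compare with the theorem of Gultchin et al.?** Alternative 1 gives $\log R\le3\varepsilon+C\delta$. In alternative 2 we have $R-1\ge2\varepsilon$, so the error is $O(\delta/\varepsilon)$. Theorem 1 thus implies their theorem, and removes one of the two terms of $O(\varepsilon+\delta/\varepsilon)$ from each alternative.

For example, take $\delta=\varepsilon^{3/2}$. For fixed $R>1$, their theorem gives error $O(\varepsilon^{1/2})$ and additive bounds give order $\varepsilon$, whereas the true worst case is $\Theta(\varepsilon^{3/2})$. For $R=e^{3.1\varepsilon}$, neither earlier bound restricts the error, and the true worst case is $\Theta(\varepsilon^{1/2})$.

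The proof starts from Bayes' rule, as in Chouldechova (2017), but keeps each column of the confusion matrix as a polynomial inequality. A weighted sum of the two columns gives

$$(R-R^*)\,\mathsf{FNR}_1\,\mathsf{TPR}_1=O(\delta)\qquad\text{for }R>R^*.$$

Together with its mirror image, this places the classifier near a perfect, flipped or constant one. We then exclude the constant classifiers. Near the other two, a second use of the column inequality replaces $R-R^*$ by a constant multiple of $R-1$.

### 3.3 Theoretical Result: Many Classes

For classes $i\ne j$, define $R_{ij}$, $K_{ij}$ and $R^*_{ij}$ as above, using the odds $p_a(i)/p_a(j)$. Put $\Delta=\min_{i\ne j}R_{ij}-1$.

**Theorem 3.** *There is a constant $C=C(c)$ with the following property. Suppose that either*

*(a) there are two groups and $R_{ij}>R^*_{ij}+C\delta$ for all $i\neq j$, or*

*(b) there are any number of groups and $R_{ij}>e^{4\varepsilon}+C\delta$ for all $i\ne j$.*

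*Then for every $(\varepsilon,\delta)$-fair classifier there is a permutation $\pi$ of the classes such that*

$$\mathbb P[\hat Y\ne\pi(Y)\mid A=a]\le C\delta/\Delta\qquad\text{for all }a.$$

Call a classifier *$\beta$-far* if $\mathbb P[\hat Y\ne\pi(Y)\mid A=a]\ge\beta$ for every permutation $\pi$ and every group $a$.

**Theorem 4.**

*(i) If some pair has $R_{ij}\le R_{ij}^*+\delta$, there is a $c^2$-far $(\varepsilon,\delta)$-fair classifier.*

*(ii) Under either hypothesis of Theorem 3, there is a $(c\delta/\Delta)$-far $(\varepsilon,\delta)$-fair classifier.*

*(iii) For every $\varepsilon>0$ there is an instance with three classes and six groups, in which every $R_{ij}$ equals $e^{4\varepsilon}$, that admits a $\frac1{1+e^\varepsilon}$-far $(\varepsilon,0)$-fair classifier.*

## 4 Methods

The extremal classifiers make only one kind of mistake. Suppose there are no false positives, and group $a$ has false negative rate $x_a<1$. Then $\mathsf{PPV}_a=1$, and $\mathsf{FOR}_a$ has odds $\rho_ax_a$. It remains to keep both $x_a$ and $\rho_ax_a$ nearly constant across groups.

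**Below the threshold.** When $K=\rho_1$, take

$$x_a=x^*\min\{\rho_1/\rho_a,\ s\},\qquad x^*=\min\{1/(s+1),\ s/K\}.\tag{2}$$

**Above the threshold.** Take

$$x_a=\min\{x_+,\ \rho_1x_-/\rho_a\},\qquad x_-=\frac{\delta(1+s\rho_0)}{\rho_1-s^2\rho_0},\qquad x_+=\frac{\delta(s+\rho_1)}{\rho_1-s^2\rho_0}.\tag{3}$$

The values $x_\pm$ solve $x_+=sx_-+\delta$ and $\rho_1x_-=s\rho_0x_++\delta$.

## 5 Numerical Illustration

We evaluate Observation 1 on the rounded base odds in Table 1 of Gultchin et al. (2022). The last column is the least factor $e^\varepsilon$ at which an $(\varepsilon,0)$-fair classifier can be neither perfect nor flipped. The preceding column is the lower bound given by $R\le e^{4\varepsilon}$.

| Dataset | $\rho_0,\ \rho_1$ | $R^{1/4}$ | Exact threshold |
|---|---|---|---|
| Color-MNIST | 0.41, 2.25 | 1.53 | 1.98 |
| COMPAS | 0.64, 1.10 | 1.14 | 1.23 |
| NELS | 0.45, 0.94 | 1.20 | 1.31 |
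| Adult Income | 0.12, 0.44 | 1.38 | 1.54 |

Suppose a four-fifths rule, $e^\varepsilon=1.25$, is imposed on all eight rates. Among these datasets, only the COMPAS base rates leave room for such a classifier.

## 6 Conclusion

Approximate sufficiency and separation exhibit a sharp transition. Across a window of width $O(\delta)$ at $R^*$, the largest permitted error, up to relabeling, falls from a constant to $\Theta(\delta/(R-1))$.

Our constructions concern joint laws, and a particular set of features may not realize them. We have not determined the exact behavior inside the window. With at least three classes and at least three groups, the threshold for each given set of base rates also remains open.

## Appendix A: Proofs from Section 3

### A.1 Proof of Theorem 1

We first prove three claims, which are also used for Theorem 3. Write $\theta=R^*-s^2$.

**Claim 1.** *If $R>R^*$, then $s<K$, $\ \theta\ge s(s-1)/2$, and $R-s^2\ge(R-1)/5$.*

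*Proof.* We have $s^2\le R^*<R\le K^2$, so $s<K$. The minimum in the definition of $R^*$ is then at least $s/(s+1)\ge1/2$. Hence $R-s^2>\theta\ge s(s-1)/2\ge(s^2-1)/4$, which gives $R-1\le5(R-s^2)$. ∎

In particular, $s=O(1)$ whenever $R>R^*$. Define

$$F(u,u',v,v')=Ruv-su'v'-(s-1)\min\{su'v',\ Kuu',\ Kvv'\}.$$

**Claim 2.** *Let $R,K$ be the parameters of classes $i,j$, where group $1$ has the largest odds $p_a(i)/p_a(j)$ and group $0$ the smallest. For $u,u',v,v',\xi\ge0$, put*

$$U_1=p_1(i)u,\quad U_0=p_0(i)u',\quad V_0=p_0(j)v,\quad V_1=p_1(j)v',\quad n_a=U_a+V_a.$$

*If $U_1n_0\le sU_0n_1+\xi$ and $V_0n_1\le sV_1n_0+\xi$, then $F(u,u',v,v')\le s\xi/c^2$.*

*Proof.* Expanding the two hypotheses gives

$$U_1V_0\le sU_0V_1+(s-1)\min\{U_0U_1,V_0V_1\}+\xi .$$

Applying them in succession gives

$$n_0U_1V_0\le(sU_0n_1+\xi)V_0\le sU_0(sV_1n_0+\xi)+\xi V_0\le n_0(s^2U_0V_1+s\xi).$$

So $U_1V_0\le s^2U_0V_1+s\xi$, and this also holds when $n_0=0$. Divide both bounds by $p_0(i)p_1(j)\ge c^2$, and use $p_1(i)/p_1(j)\le K$ and $p_0(j)/p_0(i)\le K$. ∎

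**Claim 3.** *There is $C_0=C_0(c)$ with the following property. Let $\eta\ge0$ and $x,x',y,y'\in[0,1]$. Suppose that each of $\{x,x'\}$, $\{1-x,1-x'\}$, $\{y,y'\}$ and $\{1-y,1-y'\}$ is $(\varepsilon,\eta)$-approximately equal, and that*

$$F(x,x',1-y,1-y')\le\eta,\qquad F(1-x,1-x',y,y')\le\eta.\tag{4}$$

*If $R>R^*+C_0\eta$, then $\max\{x,y\}$ or $\max\{1-x,1-y\}$ is at most $C_0\eta/(R-1)$.*

*Proof.* Move $x'$ to the nearest point of the interval

$$\big[\max\{x/s,\ 1-s(1-x)\},\ \min\{sx,\ 1-(1-x)/s\}\big],$$

which contains $x$. It moves by at most $\eta$. Do the same for $y'$. The four pairs are now $(\varepsilon,0)$-approximately equal. Since $F$ is $O(1)$-Lipschitz on $[0,1]^4$, (4) holds with $\eta'=O(\eta)$ in place of $\eta$. Choose $C_0$ so that $C_0\eta\ge20K\eta'$.

These conditions have two symmetries. The *flip* replaces all four variables by their complements. The *swap* exchanges $(x,x')$ with $(y,y')$.

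**Step 1: $(R-R^*)\,x(1-x)\le\eta'$.**

We may assume $0<x<1$ and, by the flip, $x'\ge x$. Put $\lambda=x'/x\in[1,s]$ and $w=(1-x')/(1-x)\le1$. Dividing the two inequalities of (4) by $x$ and $1-x$ respectively gives

$$R(1-y)\le\min\{s^2\lambda(1-y'),\ s\lambda(1-y')+(s-1)Kx'\}+\frac{\eta'}x,$$

$$Ry\le s^2wy'+\frac{\eta'}{1-x}.$$

Their sum is $R\le G+\eta'/(x(1-x))$, where

$$G=s^2wy'+\min\{s^2\lambda(1-y'),\ s\lambda(1-y')+(s-1)Kx'\}.$$

It suffices to show that $G\le R^*$.

**Case 1: $s^2\lambda\le R^*$.** Then $G\le s^2y'+R^*(1-y')\le R^*$.

**Case 2: $s^2\lambda>R^*$.** Then $R^*<s^3$, so $K<s(s+1)$ and $\theta=(s-1)Ks/(s+1)$. With $h=x'-s/(s+1)$, the second term of the minimum gives

$$G\le\max\{s\lambda,s^2w\}+\theta+(s-1)Kh .\tag{5}$$

If $h\le0$, this is at most $s^2+\theta=R^*$. Suppose that $h>0$. From $x\ge1-s(1-x')$ we get $s-\lambda\ge sx-x'\ge(s^2-1)h$. Hence

$$s^2-s\lambda\ge s(s+1)(s-1)h\ge(s-1)Kh .$$

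Also $x\ge x'/s>1/(s+1)$, so $x/(1-x)>1/s$. Using $s^2(\lambda-1)>\theta$ and $h\le1/(s+1)$,

$$s^2-s^2w=s^2(\lambda-1)\frac{x}{1-x}\ge\frac\theta s=\frac{(s-1)K}{s+1}\ge(s-1)Kh .$$

Substituting these two bounds in (5) gives $G\le R^*$, which completes Step 1.

**Step 2: excluding nearly constant classifiers.**

Let $\tau=1/(10K)\le1/10$. Step 1 and $R-R^*>20K\eta'$ give $\min\{x,1-x\}\le2x(1-x)\le\tau$. By the swap, the same holds for $y$. By the flip, we may assume $y\le\tau$.

Suppose that $1-x\le\tau$. We have $x'-x\le(1-1/s)(1-x)$ and $y-y'\le(1-1/s)y$. Therefore

$$x'(1-y')\le x(1-y)+2\tau(1-1/s).$$

The first inequality of (4) and Claim 1 then give

$$(R-s^2)\,x(1-y)\le2\tau s(s-1)+\eta'\le\theta/2+\eta'.$$

Since $x(1-y)\ge1/2$, it follows that $R-R^*\le2\eta'$, a contradiction. Hence $x,y\le\tau$.

**Step 3: improving the bound.**

Using $x'\le sx$ and $y'\ge y/s$, the first inequality of (4) gives

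$$Rx(1-y)\le s^2x(1-y/s)+s(s-1)Kx^2+\eta'.$$

We have $y+Kx\le1/5$ and $s(s-1)\le2(R-s^2)$, so

$$(R-s^2)\,x(1-y)\le s(s-1)\,x\,(y+Kx)+\eta'\le\tfrac25(R-s^2)\,x+\eta'.$$

As $1-y\ge9/10$, this yields $x\le2\eta'/(R-s^2)\le10\eta'/(R-1)$. The swap gives the same bound for $y$. ∎

*Proof of Theorem 1.* Assume $R>R^*+C\delta$ with $C$ large, so that $t<1/C$. Put

$$x=\mathsf{FNR}_1,\qquad x'=\mathsf{FNR}_0,\qquad y=\mathsf{FPR}_0,\qquad y'=\mathsf{FPR}_1 .$$

For each prediction $z$, sufficiency gives the hypotheses of Claim 2 with $(i,j)=(1,0)$, $n_a=\mathbb P[\hat Y=z\mid A=a]\le1$ and $\xi=\delta$. If $n_0n_1=0$, those hypotheses hold trivially. Hence (4) holds with $\eta=s\delta/c^2$. Separation supplies the remaining hypotheses of Claim 3.

After replacing $\hat Y$ by $1-\hat Y$ if necessary, we obtain $x,y=O(t)$. Since $\delta=O(t)$, separation gives $\mathsf{FNR}_a,\mathsf{FPR}_a=O(t)$ in every group. Each prediction then has probability at least $c/2$ in each group, so $\mathsf{FDR}_a,\mathsf{FOR}_a=O(t)$ as well.

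It remains to prove (1). Clearing denominators in $\mathsf{FOR}_1\le s\,\mathsf{FOR}_0+\delta$ gives

$$\rho_1x(1-y)\le s\rho_0x'(1-y')+(s-1)\rho_0\rho_1xx'+\delta(1-y+\rho_0x')(1-y'+\rho_1x).$$

Because $(s-1)t\le\delta$, we have $(s-1)xx'=O(\delta t)$, and separation gives $|y-y'|=O(\delta)$. Dividing by $1-y=1-O(t)$ and using $x'\le sx+\delta$,

$$\rho_1x\le s\rho_0x'+\delta+O(\delta t)\le s^2\rho_0x+(1+s\rho_0)\delta+O(\delta t).$$

So $x\le(1+O(t))x_-$, with $x_\pm$ as in (3). For every group,

$$\mathsf{FNR}_a\le sx+\delta\le(1+O(t))x_+ .$$

Exchanging the two labels in both $Y$ and $\hat Y$ replaces $(\rho_0,\rho_1)$ by $(1/\rho_1,1/\rho_0)$ and preserves $R$ and $K$. This gives the bound on $\mathsf{FPR}_a$. ∎

### A.2 Proof of Theorem 2

**Claim 4.** *If $0\le u\le v\le su+\delta$ and $u+v\le1$, then each of the intervals $[u,v]$ and $[1-v,1-u]$ is $(\varepsilon,\delta)$-approximately equal.*

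*Proof.* The first statement is immediate. The second follows from $v-u\le(s-1)u+\delta\le(s-1)(1-v)+\delta$. ∎

For a classifier without false positives, it therefore suffices to place all the $x_a$ in one such interval and all the $\mathsf{FOR}_a$ in another.

*Proof of (a).* By exchanging labels, assume $K=\rho_1$. If $s>K$, replace $s$ by $K$. This makes fairness harder to satisfy, and the hypothesis still holds because $R\le K^2$.

Use the classifier (2). Then

$$x_a\in[x^*,sx^*]\subseteq\Big[\frac1{K+1},\frac K{K+1}\Big]\subseteq[c,1-c].$$

Since $x^*+sx^*\le1$, Claim 4 gives separation.

Put $o=Kx^*\le s$ and $r=o/(1+o)\le s/(s+1)$. Then $R^*=s^2+s(s-1)o$. The odds of $\mathsf{FOR}_a$ satisfy

$$o\ \ge\ \rho_ax_a\ \ge\ o\min\{1,s/R\}\ \ge\ \frac{so}{R^*+\delta}\ \ge\ \frac{so}{R^*}-\frac{\delta}{s^2}.$$

The map $q\mapsto q/(1+q)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and it sends $so/R^*$ to $r/s$. Thus every $\mathsf{FOR}_a$ lies in $[u,r]$, where $u=\max\{0,(r-\delta)/s\}$. We have $r\le su+\delta$ and $u+r\le r(1+1/s)\le1$, so Claim 4 gives sufficiency. ∎

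*Proof of (b).* Use the classifier (3). By Claim 1, $x_\pm=O(t)$. For large $C$ we therefore have $x_+\le1/2$ and $\rho_1x_-\le1$. Also $x_-\ge t$, because $\rho_1-s^2\rho_0\le\rho_0(R-1)$.

All the $x_a$ lie in $[x_-,x_+]$, and $x_0=x_+$. Since $x_+=sx_-+\delta$, Claim 4 gives separation.

The odds $\rho_ax_a$ lie in $[\rho_0x_+,\rho_1x_-]$. Let $r_-\le r_+\le1/2$ be the probabilities corresponding to these endpoints. From $\rho_1x_-=s\rho_0x_++\delta$ we get $r_+\le sr_-+\delta$, so Claim 4 gives sufficiency. Exchanging labels gives the second classifier. ∎

### A.3 Proof of Theorem 3

We view labels as rows and predictions as columns. Under either hypothesis Claim 1 applies to every pair of classes, so

$$s=O(1),\qquad s^2-1\le\Delta=O(1),\qquad R_{ij}\ge s^2+\Delta/5,\qquad \delta<\Delta/C.\tag{6}$$

We choose a large constant $M$, and then $C$ much larger than $M$. Constants in $O(\cdot)$ depend on neither. Put $m=M\delta/\Delta<M/C$, and note that $\delta\le\Delta m$.

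Call a cell $(i,z)$ *large* if $T_a(i,z)>m$ for all $a$, and *small* otherwise. By separation, a small cell satisfies

$$T_a(i,z)=O(m),\qquad |T_a(i,z)-T_b(i,z)|=O(\Delta m)\qquad\text{for all }a,b.\tag{7}$$

Every row therefore contains a large cell. It suffices to show that the large cells form a permutation, since the error is then $O(m)\le C\delta/\Delta$.

For a large cell, define

$$\sigma(i,z)=\max_{a,b}\frac{T_a(i,z)}{T_b(i,z)}\cdot\max_{a,b}\frac{Q_a(i,z)}{Q_b(i,z)} .$$

Since $Q_a\ge cT_a$, fairness gives

$$\sigma(i,z)\le\Big(s+\frac\Delta M\Big)\Big(s+\frac{\Delta}{cM}\Big)=s^2+O(\Delta/M)\le s^2+\Delta/10.\tag{8}$$

If $(i,z)$ and $(j,z)$ are both large, Bayes' rule gives

$$\frac{p_a(i)}{p_a(j)}=\frac{Q_a(i,z)\,T_a(j,z)}{T_a(i,z)\,Q_a(j,z)},\qquad\text{so}\qquad R_{ij}\le\sigma(i,z)\,\sigma(j,z).\tag{9}$$

This is the step taken from Morgan and Pass.

We also need the following *complement bound*. Suppose that, within a row or column, the conditional probabilities of all cells but one sum to at most $\beta\le1/2$ in every group. Summing the fairness inequalities for those cells shows that the remaining probability varies across groups by at most $(s-1)\beta+k\delta$. It therefore varies by a factor of at most $1+O(\Delta\beta+\delta)$.

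*Proof under (a).* Order the rows by $p_1(i)/p_0(i)$. The ratios $R_{ij}$ multiply along this order, so non-consecutive rows have $R_{ij}\ge(s^2+\Delta/5)^2$. By (8) and (9), two large cells in one column must lie in consecutive rows. In particular, a column has at most two large cells.

**Step 1: finding a binary subproblem.**

Form the bipartite graph on rows and columns whose edges are the large cells. Passing to components of a support graph is the classical device behind the double Markov property (Csiszár and Körner, 2011, Problem 16.25).

Suppose the graph is not a perfect matching. There are $k$ rows and $k$ columns, and no row is isolated. By counting, some component has $n\ge2$ rows and at most $n$ columns.

The rows of this component form an interval, and $n-1$ of its columns are needed to join consecutive rows. At most one further column remains. If that column meets both end rows, then $n=2$. Otherwise some end row has only one large cell. So there are rows $i,j$, both with a large cell in some column $z$, such that one of the following holds:

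- **(L)** $(j,z)$ is the only large cell in row $j$.
- **(B)** The large cells of each of the rows $i,j$ lie in exactly the columns $z$ and $z'$, for some $z'\neq z$.

Name the groups so that group $1$ has the larger odds of $i$ against $j$, and use the parameters $R,K,R^*$ of this pair. By (6), (8) and (9), $R=1+O(\Delta)$. Put

$$x=T_1(i,z),\quad x'=T_0(i,z),\quad y=1-T_0(j,z),\quad y'=1-T_1(j,z).$$

Summing separation over cells shows that the four pairs in Claim 3 are $(\varepsilon,k\delta)$-approximately equal.

**Step 2: (4) holds with $\eta=O(\Delta m)$.**

Let $\zeta=z$ in case (L), and let $\zeta\in\{z,z'\}$ in case (B). Put

$$N_a=\mathbb P[\hat Y=\zeta\mid A=a],\qquad \kappa_a=1-Q_a(i,\zeta)-Q_a(j,\zeta).$$

The other cells in this column are small, so $N_a\kappa_a=O(m)$. Sufficiency gives $|\kappa_0-\kappa_1|\le(s-1)\max_a\kappa_a+k\delta$. Hence $N_0N_1|\kappa_0-\kappa_1|=O(\Delta m)$. Sufficiency also gives

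$$Q_1(i,\zeta)(1-\kappa_0)\le sQ_0(i,\zeta)(1-\kappa_1)+s|\kappa_0-\kappa_1|+\delta .$$

Multiplying by $N_0N_1$ yields the first hypothesis of Claim 2, with $n_a=N_a(1-\kappa_a)$ and $\xi=O(\Delta m)$. The second hypothesis follows by exchanging both the rows and the groups. Thus

$$F\big(T_1(i,\zeta),T_0(i,\zeta),T_0(j,\zeta),T_1(j,\zeta)\big)\le O(\Delta m).\tag{10}$$

For $\zeta=z$, this is the first inequality of (4).

For the second inequality, start from the tuple in (10) with $\zeta=z'$ in case (B). In case (L), start from $(1-x,1-x',0,0)$, at which $F=0$. In either case we reach $(1-x,1-x',y,y')$ by adding at most $2k$ small cells from rows $i$ and $j$.

Such an addition cannot decrease the minimum in $F$. Adding $(d,d')$ to $(u,u')$ changes $Ruv-su'v'$ by

$$(R-s)\,dv+s(d-d')\,v+sd'(v-v').$$

This is $O(\Delta m)$, by (7), $R-s=O(\Delta)$ and $|v-v'|\le s-1+k\delta=O(\Delta)$. Additions to $(v,v')$ are symmetric. This proves (4).

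**Step 3: a contradiction.**

Since $\eta=O(M\delta)$, Claim 3 applies when $C$ is large. Together with separation, it shows that one of the cells $(i,z),(j,z)$ has $T_a=O(m)$ in both groups, while the other, say $(l,z)$, has $T_a=1-O(m)$.

All remaining cells of column $z$ are small, so $Q_a(l,z)=1-O(m)$ too. The complement bound, applied to its row and its column, gives $\sigma(l,z)=1+O(\Delta m)$. By (8) and (9),

$$R_{ij}\le(s^2+\Delta/10)\,(1+O(\Delta m))<s^2+\Delta/5,$$

because $m<M/C$ is small. This contradicts (6). ∎

*Proof under (b).* Fix a row $i$. Choose $z$ with $T_b(i,z)\ge1/k\ge c$ for some group $b$. Since $\delta=O(1/C)$, separation gives $T_a(i,z)\ge c/(2s)$ for all $a$. In particular, this cell is large.

Suppose another cell $(j,z)$ has $T_a(j,z)\ge1/M$ for all $a$. Then both cells have $\sigma\le s^2+O(M\delta)$. By (9), $R_{ij}\le s^4+O(M\delta)$, which contradicts (b).

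By separation, every other cell of column $z$ therefore has $T_a=O(1/M)$ in all groups. Hence $1-Q_a(i,z)=O(1/M)$. The complement bound for this column gives $\sigma(i,z)\le s+O(\Delta/M)$.

If the column contained a second large cell $(j,z)$, then (8) and (9) would give $R_{ij}\le s^3+O(\Delta/M)$. This is impossible for large $M$, because

$$s^3\le R_{ij}^{3/4}\le1+\tfrac34(R_{ij}-1)\le R_{ij}-\Delta/4 .$$

So each row has a column in which it holds the only large cell. These $k$ columns are distinct and exhaust the predictions. The large cells therefore form a permutation. ∎

### A.4 Proof of Theorem 4

For (i), condition on $Y\in\{i,j\}$. The conditional base rates are at least $c$. Use the classifier of Theorem 2(a) on these two classes, and predict every other class correctly. The rows and columns of $i$ and $j$ have the same conditional probabilities as in the binary problem, so the classifier is fair. One class, of mass at least $c$, receives each of two predictions with probability at least $c$. The classifier is therefore $c^2$-far.

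For (ii), do the same with Theorem 2(b) and a pair attaining $\Delta$. One class then receives each of two predictions with probability at least $\delta/\Delta$.

For (iii), list six cells in the cyclic order

$$(1,1),\ (1,2),\ (2,2),\ (2,3),\ (3,3),\ (3,1).$$

In the six groups, give these cells masses proportional to the six cyclic shifts of $(1,s,s^2,s^3,s^2,s)$, and give all other cells mass zero.

Each row and each column contains two consecutive cells of the cycle, whose masses have ratio $s$ or $1/s$. On these cells, every $T_a$ and $Q_a$ is therefore $1/(1+s)$ or $s/(1+s)$. So the classifier is $(\varepsilon,0)$-fair and $\frac1{1+s}$-far.

The base rates of the six groups are proportional to the six permutations of $(1,s,s^2)$. Hence $R_{ij}=s^4$ for every pair. ∎
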